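# Sliced Inverse Regression With Proportionally Many Covariates: A Phase Transition for Designs With Balanced Leverages

Claude

*Autonomous unpublished manuscript*

We study sliced inverse regression with a fixed number $c$ of observations per slice when $p/n\to\gamma\in(0,1-1/c)$. The design may be any matrix whose leverages are asymptotically equal. The responses are independent, with overlapping distributions that are piecewise smooth on the quantile scale. We determine the asymptotic values of the leading sample eigenvalues. We then consider index models, either under the linearity condition with a lower bound on the sample second moments, or for most index spaces of an incoherent design. A direction with population eigenvalue $\lambda$ separates from the noise if and only if $(c-1)\lambda^2>\gamma/(1-\gamma)$. We find the limiting accuracy of each estimated direction, and estimate the dimension consistently when all directions are above this threshold.

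KEY WORDS: Central dimension-reduction subspace; Characteristic polynomial; Dimensionality determination; Linearity condition; Phase transition; Sliced inverse regression.

## 1. INTRODUCTION

In many regression problems the number $p$ of covariates is a sizable fraction of the sample size $n$. One then looks for a few linear combinations that carry all the information about the response, that is, for a $p\times K$ matrix $\boldsymbol\beta$ such that

$$y\perp\!\!\!\perp \mathbf x\mid \boldsymbol\beta^T\mathbf x. \tag{1}$$

The smallest such column space is the central dimension-reduction (CDR) space. Sliced inverse regression (SIR; Li 1991) estimates it by sorting the data on $y$ and comparing the covariates across slices. Its justification is the linearity condition, which asks that $E(\mathbf x\mid\boldsymbol\beta^T\mathbf x)$ be affine. For fixed $p$, Hsing and Carroll (1992) and Zhu and Ng (1995) showed that a bounded number $c$ of points per slice suffices.

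Zhu, Miao, and Peng (2006) let $p$ diverge with $c$ fixed. They obtained consistency for $p$ up to $o(n^{1/2})$ and gave a criterion for choosing $K$. Their motivation was the theorem of Hall and Li (1993), which suggests that in high dimensions SIR should work for most directions even if the covariates are far from normal. Their simulations indicated that accuracy is governed by $p/n$ and depends little on $c$. Lin, Zhao, and Liu (2018) later identified $p/n\to0$ as the boundary of consistency.

This leaves open what SIR does when $p/n$ does not vanish. Exact answers are known for the related problem of canonical correlations. Wachter (1980) and Johnstone (2008) treated independent normal vectors, and Bao, Hu, Pan, and Zhou (2019) found the phase transition for finitely many correlations. Ma and Yang (2023) extended it to linear transforms of independent variables. Directions were studied by Bykhovskaya and Gorin (2023) and Pu, Zhang, and Hu (2026), and spectral methods for normal multi-index models by Krzakala, Mergny, and Piccolo (2026). These results draw their randomness from normality or from independent coordinates. The linearity condition supplies neither, and the Hall–Li argument concerns covariates with no such structure.

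In this article we use the randomness of the responses instead. Theorem 1 describes the leading SIR eigenvalues for every deterministic design with balanced leverages, provided that the responses have smooth, overlapping distributions. It needs neither an index model nor the linearity condition. Theorem 2 deduces exact limits for the eigenvalues and directions in two settings, one based on the linearity condition and the other on a typical index space. The limiting formulas are those already known for normal canonical correlations. Our contribution is their validity in this generality.

There are two obstacles. First, the class of designs is so wide that one member of it, with pure noise responses, already yields Friedman's (2008) bound on the second eigenvalue of a random regular graph. Second, in a regression the ranks of the responses form a nonuniform permutation, whose law may be aligned with the design in any way. For uniform permutations, Au, Cébron, Dahlqvist, Gabriel, and Male (2021) described bulk spectra, and Bordenave, Qiu, and Zhang (2020) bounded extreme eigenvalues of sparse matrices.

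We follow the strategy of Bordenave, Chafaï, and García-Zelada (2022), who located eigenvalues by proving that a characteristic polynomial is tight. Mohanty and Rajaraman (2025) used a second moment of this kind to obtain Friedman's bound up to a constant factor. Our polynomial is that of a nonbacktracking operator, as in Bordenave, Lelarge, and Massoulié (2018). The new steps are a bound on its coefficients with the sharp exponential rate for dense designs, and a representation of the law of the ranks that preserves cancellations. The latter uses an expansion of the permanent related to that of Han and Niles-Weed (2024).

Section 2 fixes notation. Section 3 gives the general theorem, Section 4 treats the CDR space and its dimension, and Section 5 contains examples. The proofs are in the Appendix.

## 2. A SHORT ACCOUNT OF SLICED INVERSE REGRESSION

Let $c\ge2$ be fixed and $n=cH$. Sort the observations on $y$, breaking ties at random, and cut them into $H$ consecutive slices of size $c$. Let $\widehat\Sigma$ be the sample covariance matrix of $\mathbf x_1,\dots,\mathbf x_n$, with divisor $n$, which we assume invertible. Let $\widehat\Lambda$ be the average of the within-slice covariance matrices, each with divisor $c-1$. SIR computes the eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$ and eigenvectors $\widehat{\boldsymbol\beta}_k$ of

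$$\widehat\Sigma^{-1}(\widehat\Sigma-\widehat\Lambda).$$

Let $P$ be the $n\times n$ hat matrix of the design with an intercept. Its diagonal entries are the leverages. Let $Q$ be the projection that averages within slices. Then $\widehat\lambda_0=1,\widehat\lambda_1,\dots,\widehat\lambda_p$ are the eigenvalues of

$$P(cQ-I)P/(c-1) \tag{2}$$

on the range of $P$. The eigenvector for $\widehat\lambda_0$ is constant. That for $\widehat\lambda_k$ consists of the centered scores $\widehat{\boldsymbol\beta}_k^T\mathbf x_i$.

Regard the design as fixed and the $y_i$ as independent, and let $\bar G$ be the average of their distribution functions. With independent uniform variables $V_i$, put

$$t_i=(1-V_i)\bar G(y_i-)+V_i\bar G(y_i).$$

Sorting the $t_i$ produces the slices. Each $t_i$ has a density $f_i$ on $[0,1]$, and $n^{-1}\sum_if_i=1$. Define

$$F_{ij}=\frac1n\int_0^1f_if_j .$$

The matrix $F$ is positive semidefinite and doubly stochastic. Its eigenvalues are the squared canonical correlations between a uniformly chosen index $i$ and its response.

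## 3. ASYMPTOTIC PROPERTIES WHEN p IS PROPORTIONAL TO n

For $0<\gamma<1-1/c$ define

$$\tau=\sqrt{\frac{\gamma}{(1-\gamma)(c-1)}},\qquad g(\theta)=(1-\gamma)\theta+\frac{\gamma}{(c-1)\theta}+\frac{\gamma(c-2)}{c-1}\quad(\theta\ge\tau), \tag{3}$$

and let $g(\theta)=g(\tau)$ for $\theta<\tau$. Then $\tau<1$, the function $g$ increases strictly on $[\tau,\infty)$, and

$$g(\tau)=\frac{\gamma(c-2)+2\sqrt{(c-1)\gamma(1-\gamma)}}{c-1}. \tag{4}$$

Put $\widetilde P=(P-\gamma I)/(1-\gamma)$, and let $1=\theta_0\ge\theta_1\ge\cdots$ be the eigenvalues of the nonrandom matrix $F^{1/2}\widetilde PF^{1/2}$.

**Theorem 1.** Let the design be deterministic and the responses independent. Suppose that the following hold, with $L>1$ independent of $n$.

(A) $\max_i|P_{ii}-\gamma|\to0$ for some $\gamma\in(0,1-1/c)$.

(B) $[0,1]$ can be divided into intervals of length at least $1/L$, the same for all $i$, inside which each $f_i$ and its first ten derivatives are bounded by $L$.

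(C) The second largest eigenvalue of $F$ is at most $1-1/L$.

Then for every fixed $k\ge1$,

$$\widehat\lambda_k-g(\theta_k)\to0\quad\text{in probability}.$$

*Remark 1.* Condition (A) implies $p/n\to\gamma$, and it concerns only observable quantities. The design may be dense or sparse, and its rows may repeat.

*Remark 2.* Conditions (B) and (C) say that the responses are noisy. They do not restrict how the densities are assigned to the rows of the design. They exclude noiseless continuous responses, and with normal errors we verify them after winsorizing $y$ (Example 1). We have not tried to minimize the number of derivatives.

*Remark 3.* We obtain no rate of convergence, and we do not treat unequal leverages or growing $c$.

## 4. ESTIMATION OF THE CDR SPACE AND OF ITS DIMENSION

Suppose now that, given the design and the indices $u_i\in\mathbb R^K$, the $y_i$ are independent with laws $G(\cdot\mid u_i)$. The number $K$ and the kernel $G$ are fixed, and $u\mapsto G(\cdot\mid u)$ is continuous in total variation. We consider two settings.

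(D1) *Linearity.* The $\mathbf x_i$ are iid with finite second moments. The index $u_i=\boldsymbol\beta^T(\mathbf x_i-E\mathbf x)$ has a fixed law with identity covariance, and $E(\mathbf x\mid u)$ is affine in $u$. With probability tending to 1, $n^{-1}\sum_il(\mathbf x_i)^2\ge L^{-1}E\,l(\mathbf x)^2$ for all affine functions $l$.

(D2) *Typical index space.* The design is deterministic, and $\sum_{i\ne j}|P_{ij}|^3=o(n)$. The index is $u_i=O^T\widehat\Sigma^{-1/2}(\mathbf x_i-\bar{\mathbf x})$, where $O$ is uniformly distributed over the $p\times K$ matrices with orthonormal columns.

Let $u$ have the common law of the $u_i$ under (D1), and the law $N(0,I_K)$ under (D2). Let $y\sim G(\cdot\mid u)$. Write $\lambda_1\ge\dots\ge\lambda_K$ for the eigenvalues of $\Psi=\operatorname{cov}\{E(u\mid y)\}$, and put $\lambda_k=0$ for $k>K$. We measure accuracy by the squared sample multiple correlation $R_k^2$ between the scores $\widehat{\boldsymbol\beta}_k^T\mathbf x_i$ and the indices $u_i$. This is Li's criterion with $\widehat\Sigma$ in place of the population covariance.

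**Theorem 2.** Assume (D1) or (D2). Suppose that (A) holds in probability, and that (B) and (C) hold with probability tending to 1. Then for every fixed $k\ge1$, in probability,

$$\widehat\lambda_k\to g(\lambda_k),\qquad R_k^2\to\begin{cases}\dfrac{\lambda_k^2-\tau^2}{(\lambda_k-\tau^2)\{\gamma+(1-\gamma)\lambda_k\}},&\lambda_k>\tau,\\[2mm]0,&\lambda_k\le\tau.\end{cases} \tag{5}$$

*Remark 4.* Setting (D1) has no constant variance condition, and the remaining covariates need not be independent of the indices. The incoherence condition in (D2) holds whenever $\max_{i\ne j}|P_{ij}|\to0$. For such designs, Theorem 2 makes the Hall–Li argument exact: outside a vanishing fraction of index spaces, SIR has the same limits as with normal covariates.

Let $\widehat g$ be (4) with $p/n$ in place of $\gamma$, and define

$$\widehat K_\epsilon=\#\{k\ge1:\widehat\lambda_k>\widehat g+\epsilon\}.$$

**Corollary 1.** Assume the conditions of Theorem 2. If

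$$(c-1)\lambda_K^2>\gamma/(1-\gamma), \tag{6}$$

then $\Pr(\widehat K_\epsilon=K)\to1$ for every $0<\epsilon<g(\lambda_K)-g(\tau)$. If (6) fails, then $\widehat\lambda_K-\widehat\lambda_{K+1}\to0$ and $R_K^2\to0$ in probability, and $\Pr(\widehat K_\epsilon<K)\to1$ for every $\epsilon>0$.

This follows from (5) with $k=K$ and $k=K+1$.

*Remark 5.* When $\lambda_K>0$, the critical sample size is $p[1+1/\{(c-1)\lambda_K^2\}]$. Thus any limiting ratio $n/p>1$ is enough to determine $K$ if $c$ is large enough. The cutoff $\widehat g$ depends only on $n$, $p$, and $c$.

## 5. EXAMPLES

*Example 1 (additive errors).* Let $y^*=m(u)+s(u)\varepsilon$, where $\varepsilon$ is standard normal, $m$ and $s$ are continuous, and $\inf s>0$. Let $y$ be $y^*$ winsorized at $\pm M$, for any fixed $M>0$.

On $(-M,M)$ every derivative of the conditional density is bounded uniformly in $u$. With probability tending to 1, half of the $u_i$ lie in a fixed ball. For these $i$, the density and the two atoms are bounded below. Hence the same is true of $\bar G$, and (B) holds with three intervals. Half of the $f_i$ also exceed some $\eta>0$. If $\int\phi=0$ and $\int\phi^2=1$, then

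$$1-\frac1n\sum_i\Big(\int\phi f_i\Big)^2=\frac1n\sum_i\operatorname{var}\phi(t_i)\ge\eta/2,$$

which gives (C). As $M\to\infty$, the $\lambda_k$ converge to those of $y^*$. The same argument covers a response with finitely many categories whose probabilities are positive and continuous in $u$.

*Example 2 (slice size).* Take $\gamma=\lambda_k=1/2$. The limit of $R_k^2$ in (5) is 0 for $c=3,4,5$. For $c=10,20,40,80$ it is $.48,.59,.63,.65$, and it increases to $2/3$. The flatness at large $c$ agrees with the simulations of Zhu et al. (2006).

*Example 3 (one-way layout).* Let the design consist of indicators of groups of size $d\ge3$, so that $\gamma=1/d$, and let $c=2$. Each slice joins two groups. This gives a $d$-regular multigraph whose adjacency eigenvalues are the $d\widehat\lambda_k$. For iid responses it is the configuration model, and Theorem 1 gives Friedman's limit $d\widehat\lambda_1\to2\sqrt{d-1}$.

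If $f_i$ depends only on the group, then $PF=F$, so the $\theta_k$ are the eigenvalues of $F$. Every one of them above $\tau$ produces an outlier, even if there is only one index. This is why (D2) contains an incoherence condition.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Notation and Conditioning

The positive constants $C$ and $\eta$ do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $(n)_m$ for the falling factorial. For a multi-index $\nu$, let $|\nu|=\sum\nu_\ell$, $\nu!=\prod\nu_\ell!$, and $\chi(\nu)=\prod_{\nu_\ell>0}e\sqrt{\nu_\ell}$. Stirling's bound gives

$$\nu!\le\chi(\nu)\prod_\ell(\nu_\ell/e)^{\nu_\ell}. \tag{A.1}$$

Put $\alpha=\sqrt{(1-\gamma)/\gamma}$ and $\kappa=\sqrt{c-1}$, so that $\tau=1/(\alpha\kappa)$. Define

$$A_0=\alpha\widetilde P,\qquad A=\frac{P-\operatorname{diag}(P_{ii})}{\max_i\sqrt{P_{ii}(1-P_{ii})}},\qquad B=\frac{cQ-I}{\kappa}.$$

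Then $\|A-A_0\|\to0$. Both $A$ and $B$ are symmetric, with bounded norm, zero diagonal, and rows of length at most 1. With $\alpha'=\alpha-1/\alpha$ and $\kappa'=\kappa-1/\kappa$,

$$A_0^2=I+\alpha'A_0,\qquad B^2=I+\kappa'B. \tag{A.2}$$

If $\pi(i)$ is the rank of $t_i$, then $B_{ij}=B^\circ_{\pi(i)\pi(j)}$ for a nonrandom block diagonal matrix $B^\circ$. The main object of study is

$$D_n(z)=\det(I-zAB)=\sum_k(-z)^kd_k.$$

*Factorization of the densities.* Take the normalized Legendre polynomials on the intervals in (B), ordered by degree. Rotate those of degree 0 so that the first function is $e_0=1$. This gives an orthonormal basis with $\sup|e_\ell|\le C\sqrt\ell$ for $\ell\ge1$. Each $e_\ell$ has total variation bounded uniformly in $n$. By Jackson's theorem, $f_{i\ell}=\int f_ie_\ell$ is $O(\ell^{-10})$ uniformly in $i$.

Set $\sigma_0=\zeta_0=1$. Set $\sigma_\ell=\zeta_\ell=1-\eta$ for $1\le\ell\le\ell_0$, and $\sigma_\ell=\ell^{-7}$, $\zeta_\ell=\ell^{-2}$ for $\ell>\ell_0$. For the order statistics $t_{(s)}$, write

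$$r_{is}=f_i(t_{(s)})=\sum_{\ell\ge0}\sigma_\ell a_{i\ell}b_{s\ell},\qquad a_{i\ell}=\frac{f_{i\ell}}{\sigma_\ell\zeta_\ell},\qquad b_{s\ell}=\zeta_\ell e_\ell(t_{(s)}).$$

The vectors $a_i=(1,a_i')$ and $b_s=(1,b_s')$ have bounded length. Their parts beyond $\ell_0$ have length $O(\ell_0^{-1/2})$. Also $\sum_ia_i'=0$.

Given $\epsilon_0>0$, the following hold for large $n$ with probability at least $1-\epsilon_0$.

1. The empirical distribution function of the $t_i$ is within $n^{-1/4}$ of the uniform one, by Hoeffding's inequality.
2. $|\sum_sb_s'|\le C\sqrt n$, because this sum has mean 0 and total variance at most $n\sum\zeta_\ell^2$.
3. The permanent satisfies $\operatorname{per}(r)\ge n!/C$. Indeed, $\operatorname{per}(r)/n!$ is the likelihood ratio of the order statistics against those of a uniform sample.

By item 1, for fixed $\ell$ and $\ell'$,

$$n^{-1}\sum_se_\ell(t_{(s)})e_{\ell'}(t_{(s)})\to1\{\ell=\ell'\}. \tag{A.3}$$

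Choose $\eta$ small and then $\ell_0$ large. By (C) and (A.3), the matrices with rows $a_i'$ and $b_s'$ then have norm at most $\sqrt n$. Hence, for complex $x=(x_0,x')$,

$$\max\Big\{\sum_i|a_i^Tx|^2,\ \sum_s|b_s^Tx|^2\Big\}\le n|x|^2+C\sqrt n\,|x_0||x'|. \tag{A.4}$$

Because $\epsilon_0$ is arbitrary, it suffices to argue conditionally on any sequence of order statistics satisfying items 1–3. The conditional law of the ranks is

$$\Pr(\pi)=\prod_ir_{i\pi(i)}\Big/\operatorname{per}(r).$$

Sections A.2 and A.3 use this law.

### A.2 Lemmas

The first lemma represents the marginals of $\pi$ as mixtures of products.

**Lemma A.1.** For each small $\delta>0$ there is a complex measure $\mu$ on triples $(d,\omega,\widetilde\omega)$, where $d$ is an integer in $[0,\delta^2n]$ and $\omega,\widetilde\omega\in\mathbb C^n$, with the following properties. All coordinates of $\omega$ and $\widetilde\omega$ are within $C\sqrt{d/n}$ of 1, and $|\mu|\{d=j\}\le Ce^{-\eta j}$. For $0\le m\le\delta^2n$, distinct $i_1,\dots,i_m$, and distinct $s_1,\dots,s_m$,

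$$\Pr\{\pi(i_j)=s_j,\ j\le m\}=\int\frac{\prod_jr_{i_js_j}\omega_{i_j}\widetilde\omega_{s_j}}{(n-d)_m}\,d\mu+O\big(C^mn^{-m}e^{-\eta\delta^2n}\big).$$

The constants do not depend on $\delta$ or $m$. In particular, $\mu$ has total mass $1+o(1)$.

*Proof.* The probability is $\prod_jr_{i_js_j}\operatorname{per}(r^-)/\operatorname{per}(r)$, where $r^-$ omits the specified rows and columns. Put $N=n-m$, and let $\prod^-$ run over the remaining indices. Expanding each entry and counting the bijections that preserve the labels $\ell$ gives

$$\operatorname{per}(r^-)=\sum_\nu(N-|\nu|)!\,\nu!\,\sigma^\nu\ [x^\nu]{\prod_i}^-(1+a_i'^Tx)\ [x^\nu]{\prod_s}^-(1+b_s'^Tx). \tag{A.5}$$

Here $\nu$ is indexed by $\ell\ge1$, $|\nu|\le N$, and $[x^\nu]$ extracts a coefficient.

Write $d=|\nu|$ and $\nu_0=N-d$. Homogenize the products, and apply Cauchy's formula on the torus $|x_\ell|^2=\nu_\ell/N$, $\ell\ge0$. Variables with $\nu_\ell=0$ are set to 0. The arithmetic–geometric mean inequality and (A.4) give

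$${\prod_i}^-|a_i^Tx|^2\le(n/N)^N\big(1+C\sqrt{d/(nN)}\big)^N\le e^{m+C\sqrt d},$$

and the same holds for $b$. By (A.1), the term $\nu$ in (A.5) is at most

$$C\,N!\,e^{m+C\sqrt d}\sigma^\nu\chi(\nu) \tag{A.6}$$

in modulus. Since $\sup_{\ell\ge1}\sigma_\ell<1$ and $\sum\sigma_\ell<\infty$, the series $\sum_\nu\sigma^\nu\chi(\nu)e^{2\eta|\nu|}$ converges for small $\eta$. The terms with $d>\delta^2n$ therefore give the stated remainder.

For $d\le\delta^2n$, use the equivalent torus $|x_\ell|^2=\nu_\ell/(n-d)$, $\ell\ge1$, that belongs to $m=0$. Take one copy $x$ for $a$ and another copy $\widetilde x$ for $b$. Put $\omega_i=(1+a_i'^Tx)^{-1}$ and $\widetilde\omega_s=(1+b_s'^T\widetilde x)^{-1}$. Each restricted product is the full product times the weights of the omitted indices. Let $\mu$ be the image of the measure with density

$$\frac{(n-d)!\,\nu!\,\sigma^\nu}{\operatorname{per}(r)}\,x^{-\nu}\widetilde x^{-\nu}\prod_{i\le n}(1+a_i'^Tx)\prod_{s\le n}(1+b_s'^T\widetilde x)$$

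with respect to counting measure in $\nu$ and the uniform probability on the tori. The bound on $|\mu|$ is (A.6) with $m=0$. Finally, $(n-m-d)!/(n-d)!=1/(n-d)_m$. ∎

To keep track of products of minors, we use anticommuting generators $\psi_{ia}$, with $i\le n$ and $a\le4$. For a complex antisymmetric matrix $\Gamma$, define a linear functional on their exterior algebra by $\langle1\rangle_\Gamma=1$ and

$$\langle\xi_1\cdots\xi_t\rangle_\Gamma=\operatorname{Pf}(\xi_j^T\Gamma\xi_l)_{j,l\le t}$$

for linear forms $\xi_j$, the value being 0 for odd $t$. We use the standard Gaussian identity (see Caracciolo, Sokal, and Sportiello 2013, app. A). If $R$ is antisymmetric and $\|\Gamma R\|<1$, then

$$\langle e^{\psi^TR\psi/2}f\rangle_\Gamma=Z\langle f\rangle_{\Gamma'},\qquad Z^2=\det(I-\Gamma R),\qquad\Gamma'=(I-\Gamma R)^{-1}\Gamma. \tag{A.7}$$

Let $\Omega$ be the antisymmetric $4\times4$ matrix whose only nonzero entries above the diagonal are $\Omega_{12}=\Omega_{34}=1$. For symmetric $M$, abbreviate $\langle\cdot\rangle_{M\otimes\Omega}$ to $\langle\cdot\rangle_M$. For $S\subset\{1,2,3,4\}$, let $\psi_i^S=\prod_{a\in S}\psi_{ia}$ in increasing order. Call $S$ even or odd according to its size, and write $[4]$ for the full set.

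**Lemma A.2.** Let $M$ be $A$ or $B^\circ$. Let $\mathcal E_i=1+\sum_Sv_{iS}\psi_i^S$, summed over nonempty even sets, with complex coefficients. Suppose that $v_*=\max_i|v_i|\le\delta$, where $\delta$ is small. For $j\le r$, let $O_j(i)$ be $\psi_i^{S_j}$ times a coefficient of modulus at most 1, with $S_j$ odd. Then

$$\Phi=\sum_{i_1,\dots,i_r\text{ distinct}}\Big\langle\prod_{j\le r}O_j(i_j)\prod_{i\notin\{i_1,\dots,i_r\}}\mathcal E_i\Big\rangle_M$$

satisfies

$$|\Phi|\le C_\delta(C_\delta r)^{3r}n^{r/2}\exp\Big\{\frac12\sum_i|v_i|^2+C\delta nv_*^2\Big\}.$$

Here $C$ does not depend on $\delta$, and $0^0=1$.

*Proof.* The proof has four steps.

a. *Removing the restrictions.* Let $q_i$ be the quadratic part of $\mathcal E_i$. Then $O_j(i)=O_j(i)(1-q_i)\mathcal E_i$, and $O_j(i)(1-q_i)$ has only linear and cubic terms. We may thus let $\prod\mathcal E_i$ run over all $i$. Remove the distinctness condition by Möbius inversion over partitions of $\{1,\dots,r\}$. The coefficients have absolute sum $r!$.

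Attach a factor $n^{-1/2}$ to each $j$. A block of size 1 gives a linear form of length at most 1, plus at most four cubic sums $n^{-1/2}\sum_ic_i\psi_i^S$ with $|c_i|\le1$. A block of size 2, 3, or 4 gives a combination of monomials of degree at most 4 whose coefficients have bounded absolute sum. Larger blocks vanish. Therefore

$$n^{-r/2}|\Phi|\le C^rr!\,\max\Big|\Big\langle\xi_1\cdots\xi_t\,T_1\cdots T_{r'}\prod_i\mathcal E_i\Big\rangle_M\Big|, \tag{A.8}$$

where the $\xi_j$ are linear forms of length at most 1, the $T_j$ are cubic sums as above, $t\le2r$, and $r'\le r$.

b. *The quadratic part.* We have $\mathcal E_i=e^{q_i}(1+v_i^\circ\psi_i^{[4]})$ with $|v_i^\circ|\le|v_{i[4]}|+v_*^2$. Apply (A.7) with $\Gamma=M\otimes\Omega$ and $\psi^TR\psi/2=\sum q_i$. Because $M$ has zero diagonal and rows of length at most 1,

$$\operatorname{tr}\Gamma R=0,\qquad\|\Gamma R\|\le Cv_*,\qquad\|\Gamma R\|_2^2\le2\sum_i\sum_{|S|=2}|v_{iS}|^2.$$

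Expanding the logarithm of the determinant gives

$$|Z|\le\exp\Big\{\frac12\sum_i\sum_{|S|=2}|v_{iS}|^2+C\delta nv_*^2\Big\}. \tag{A.9}$$

c. *Hadamard's inequality.* Let $\Gamma'_{ij}$ be the $4\times4$ blocks of $\Gamma'$, and put

$$w_{ij}=\tfrac14\|\Gamma'_{ij}\|_2^2,\qquad w_{i0}=\tfrac14\sum_{a\le4}\sum_{l\le t}|(\Gamma'\xi_l)_{ia}|^2.$$

Since $\|\Gamma'-\Gamma\|\le Cv_*$, the symmetric matrix $(w_{ij})_{i,j\ge1}$ has row sums at most $1+C\delta$, and $w_{ii}\le Cv_*^2$. Also $\sum_iw_{i0}\le Ct$.

Expand $T_1\cdots T_{r'}\prod_i(1+v_i^\circ\psi_i^{[4]})$. In a nonzero term, the cubic and quartic factors have distinct indices $i$. Call this set of indices $J$. By Hadamard's inequality, a Pfaffian is bounded by the product of the square roots of its row lengths. The rows of the $\xi_l$ together contribute at most $\{C(1+t)\}^{t/4}$. The four rows of a quartic factor contribute at most $w_{i0}+\sum_{j\in J}w_{ij}$. The three rows of a cubic factor contribute at most

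$$C\Big(w_{i0}+\sum_{j\in J}w_{ij}\Big)^{3/4}\le C\Big(w_{i0}^{3/4}+\sum_{j\in J}\sqrt{w_{ij}}\Big).$$

Define

$$W_{ij}=|v_i^\circ|w_{ij}+\delta\sqrt{w_{ij}/n},\qquad W_{i0}=|v_i^\circ|w_{i0}+\delta n^{-1/2}w_{i0}^{3/4}.$$

The functional in (A.8) is then at most

$$|Z|\,\{C(1+t)\}^{t/4}\,r'!\,(C/\delta)^{r'}\sum_J\prod_{i\in J}\Big(W_{i0}+\sum_{j\in J}W_{ij}\Big). \tag{A.10}$$

The matrix $W=(W_{ij})_{i,j\ge1}$ has row and column sums at most $\rho=C\delta$. Using $\sqrt n\,v_*\le1+nv_*^2$ and $n^{-1/2}w^{3/4}\le n^{-2}+w$, we also find

$$\operatorname{tr}W\le C+C\delta nv_*^2,\qquad\|W\|_2^2\le\sum_i|v_{i[4]}|^2+C+C\delta nv_*^2,\qquad\sum_iW_{i0}\le C(1+t).$$

d. *Summing over maps.* The sum in (A.10) runs over sets $J$ and maps $\varphi:J\to J\cup\{0\}$, with weight $\prod W_{i\varphi(i)}$. Such a map consists of a tree rooted at 0 and of cycles with trees attached.

The trees rooted at a given $j\ge1$ have total weight at most $x=e^{2\rho}\le2$. This follows by induction on depth, since $\prod_i(1+xW_{ij})\le e^{\rho x}\le x$. Dropping all disjointness requirements bounds the sum by

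$$\exp\Big\{x\sum_iW_{i0}+\sum_{j\ge1}\frac{x^j\operatorname{tr}W^j}{j}\Big\}\le\exp\Big\{2\sum_iW_{i0}+2\operatorname{tr}W+\big(\tfrac12+C\delta\big)\|W\|_2^2\Big\},$$

where we used $\operatorname{tr}W^j\le\rho^{j-2}\|W\|_2^2$ for $j\ge2$. Together with (A.8)–(A.10), this proves the lemma. ∎

**Lemma A.3.** For every $\epsilon>0$ there are $\delta'>0$ and $C'$ such that $Ed_k^2\le C'e^{\epsilon k}$ for all large $n$ and all $k\le\delta'n$.

*Proof.* By the Cauchy–Binet formula, $d_k=\sum_{|I|=|J|=k}\det A_{I,J}\det B_{I,J}$. Consider a monomial whose generators with $a=1,2,3,4$ have index sets $I,J,I',J'$, all of size $k$. Its value under $\langle\cdot\rangle_M$ is $\pm\det M_{I,J}\det M_{I',J'}$, with a sign independent of $M$. Hence

$$d_k^2=\sum_{m\le4k}\frac1{m!}\sum_{S_1,\dots,S_m}\ \sum_{i_1,\dots,i_m\text{ distinct}}\Big\langle\prod_j\psi_{i_j}^{S_j}\Big\rangle_A\Big\langle\prod_j\psi_{\pi(i_j)}^{S_j}\Big\rangle_{B^\circ}.$$

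The $S_j$ are nonempty, and each of $1,2,3,4$ belongs to exactly $k$ of them.

Apply Lemma A.1 with $4k\le\delta^2n$. Its remainder contributes at most $\binom nk^4C^{k+1}e^{-\eta\delta^2n}$, which is bounded if $\delta'$ is small enough in terms of $\delta$. Expanding each $r_{is}$ turns the main term into

$$\int\sum_m\frac1{m!\,(n-d)_m}\sum_{(S_j,\ell_j)_{j\le m}}\Big(\prod_j\sigma_{\ell_j}\Big)Y\widetilde Y\,d\mu, \tag{A.11}$$

where

$$Y=\sum_{i_1,\dots,i_m\text{ distinct}}\Big\langle\prod_j\omega_{i_j}a_{i_j\ell_j}\psi_{i_j}^{S_j}\Big\rangle_A,$$

and $\widetilde Y$ is defined in the same way from $\widetilde\omega$, $b$, and $B^\circ$.

The product $Y\widetilde Y$ does not depend on the order of the labels $(S_j,\ell_j)$. By anticommutation it vanishes if a label with odd $S$ is repeated. Suppose, then, that there are $r$ distinct odd labels, and that the even labels have multiplicities $\nu=(\nu_{S\ell})$, with $|\nu|=m-r$. There are $m!/\nu!$ orderings of these labels.

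In Lemma A.2 take $v_{iS}=\omega_i\sum_\ell a_{i\ell}x_{S\ell}$, and let the odd labels supply the $O_j$, after division by a constant. Up to these constants, $\pm Y/\nu!$ is the coefficient of $x^\nu$ in $\Phi$. On the torus $|x_{S\ell}|^2=\nu_{S\ell}/n$, (A.4) gives

$$\sum_i|v_i|^2\le|\nu|+C\delta m,\qquad v_*^2\le Cm/n\le C\delta^2.$$

Apply Lemma A.2, with $C\delta$ in place of $\delta$, and Cauchy's bound to both $Y$ and $\widetilde Y$. With (A.1), this yields

$$|Y\widetilde Y|\le C_\delta(C_\delta r)^{6r}e^{C\delta m}\chi(\nu)\,\nu!\,n^m.$$

Also $n^m/(n-d)_m\le e^{C\delta m}$. Hence (A.11) is at most

$$C_\delta e^{C\delta k}\Big\{\sum_\nu\sigma^\nu\chi(\nu)e^{-\delta|\nu|}\Big\}\Big\{\sum_r(C_\delta r)^{6r}[x^r]\prod_{\ell\ge0}(1+\sigma_\ell x)^8\Big\}.$$

The first series converges because $\sigma_\ell\le1$ and $\sum\sigma_\ell<\infty$. The product in the second is at most $\exp(Cx^{1/7})$ for $x\ge1$. Taking $x=r^7$ bounds its coefficient by $(C/r)^{7r}$, so the second series converges too. Now choose $\delta$ with $C\delta\le\epsilon$. ∎

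**Lemma A.4.** For each fixed $k\ge1$,

$$\limsup_nE\{\operatorname{tr}(AB)^k-\operatorname{tr}(\kappa AF)^k\}^2\le Ck^2,$$

where $C$ does not depend on $k$. If $x\in\mathbb R^n$ is nonrandom with $\max|x_i|=O(n^{-1/2})$, then for each $k\ge0$,

$$x^TB(AB)^kx-\kappa x^TF(\kappa AF)^kx\to0\quad\text{in probability}.$$

*Proof.* We use the following consequence of Mingo and Speicher (2012, thm. 6). Take a fixed connected multigraph on $v\ge2$ vertices, with matrices of bounded norm on its edges and bounded weights on its vertices. Sum the product of the corresponding entries and weights over all assignments of indices to the vertices. The result is $O(n)$ if $v=2$ and $O(n^{(v-1)/2})$ if $v\ge3$. Indeed, their exponent is 1 for a graph without bridges, and otherwise half the number of leaves in the tree of two-edge-connected components.

Call a multigraph *paired* if it has no loops and each component has two vertices. Suppose that the edge matrices have zero diagonal and that no vertex is isolated. Then the unrestricted sum is $O(n^{v/2})$, and it is $O(n^{(v-1)/2})$ unless the graph is paired. By Möbius inversion, requiring distinct indices changes it by $O(n^{(v-1)/2})$.

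Expand $\operatorname{tr}(AB)^k$, or its square, and group the terms by the pattern of equal indices. A pattern gives an $A$-graph and a $B$-graph on the same $v$ vertices, neither with isolated vertices. Apply Lemma A.1 and expand $r_{is}=\sum\sigma_\ell a_{i\ell}b_{s\ell}$. The expectation becomes a summable mixture of products of two weighted graph sums, divided by $(n-d)_v$.

By multilinearity, replacing $\omega$ and $\widetilde\omega$ by 1, and $(n-d)_v$ by $n^v$, costs $O\{\int\sqrt{(d+1)/n}\,d|\mu|\}=o(1)$. So a pattern contributes $o(1)$ unless both graphs are paired. In that case we may drop distinctness. Summing over the ranks then replaces each $B$-edge of multiplicity $q$ by

$$\bar B_q=n^{-2}\,r\,(B^\circ)^{\circ q}\,r^T,$$

where $\circ q$ denotes the entrywise power.

Regard $e_\ell$ as the vector with entries $e_\ell(t_{(s)})$. By bounded variation and (A.3),

$$n^{-1}e_\ell^T(B^\circ)^{\circ q}e_{\ell'}\to\kappa^{2-q}1\{\ell=\ell'\}.$$

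The decay of $f_{i\ell}$ now gives $\bar B_q-\kappa^{2-q}F\to0$ in trace norm.

Two paired graphs on the same vertices form disjoint alternating cycles. Each of our closed walks of length $2k$ must therefore wind around one such cycle, of length $2j$ with $j\mid k$. A cycle whose edges have multiplicity $q$ contributes $\operatorname{tr}(\kappa^{2-q}A^{\circ q}F)^j+o(1)$. For $q\ge2$ this is at most $L+o(1)$ in modulus, because $\|A^{\circ q}\|\le1$, $\|F\|\le1$, and $\operatorname{tr}F\le L$.

For one walk, the pattern is determined by $j$, and $q=k/j$. Thus the mean differs from $\operatorname{tr}(\kappa AF)^k$ by at most $Lk+o(1)$. For two walks, patterns with separate cycles give the squared mean, up to $o(1)$. There are at most $2k^2$ patterns with a common cycle, and all have $q\ge2$. This proves the first assertion.

For the second, let $X$ be $xx^T$ with its diagonal removed, which changes it by $o(1)$ in norm. Apply the same expansion to $\operatorname{tr}\{XB(AB)^k\}$, counting $X$ as an edge of the $A$-graph. An entrywise product of $X$ with further copies of $A$ or $X$ has Frobenius norm $O(n^{-1/2})$. Hence only cycles of multiplicity 1 survive. The mean is as stated up to $o(1)$, and the variance tends to 0. ∎

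### A.3 Proof of Theorem 1

a. *The bulk.* By Lemma A.4, $\operatorname{tr}(A_0B)^k=o_P(n)$ for each $k\ge1$. Also $\operatorname{tr}A_0=o(n)$ and $\operatorname{tr}B=0$. By (A.2), cyclicity, and induction, every nonempty alternating word in $A_0$ and $B$ has trace $o_P(n)$.

Thus $P$ and $Q$ are asymptotically free, and the spectral distribution of $PQP$ converges to Wachter's law (Voiculescu, Dykema, and Nica 1992, ex. 3.6.7; see also Kunisky 2023, thm. 1.7). Its density is positive on an interval with right endpoint $\{\sqrt{\gamma(1-1/c)}+\sqrt{(1-\gamma)/c}\}^2$. By (2), for every fixed $k$,

$$\widehat\lambda_k\ge g(\tau)-o_P(1). \tag{A.12}$$

Using (A.2) to cancel one pair of letters at a time also gives $\|(AB)^m\|_2^2=n+o_P(n)$ for fixed $m$.

b. *Tightness.* For complex $w$ and $m\ge1$,

$$\log\Big|(1-w)\exp\sum_{k<2m}w^k/k\Big|\le8m|w|^{2m}.$$

For $|w|\le1-1/(2m)$, this follows from the tail of the logarithmic series. Otherwise, bound the left side by $2m\max(1,|w|^{2m})$ and note that $|w|^{2m}\ge1/4$.

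Apply this to the eigenvalues of $zAB$, and use Schur's inequality for $(AB)^m$. For $\rho<1$ we get

$$\log\sup_{|z|\le\rho}|D_n(z)|\le\sum_{k<2m}|\operatorname{tr}(AB)^k|+8m\rho^{2m}\|(AB)^m\|_2^2.$$

Since $m$ is arbitrary, the left side is $o_P(n)$. Cauchy's bound then gives $\sum_{k>\delta'n}|d_k|\rho_1^k\to0$ in probability, for all $\rho_1<\rho$ and $\delta'>0$. Lemma A.3 controls the other coefficients. Hence $D_n$ is tight as a random holomorphic function on the open unit disc.

c. *The zeros.* The polynomials $\bar D_n(z)=\det(I-z\kappa AF)$ are locally bounded, because $\operatorname{tr}F\le L$. Their zeros are real. Along a further subsequence of any given subsequence, we may assume the following:

- $\bar D_n\to\bar D$ locally uniformly, and $\theta_j\to\theta_j^\infty$ for each $j$.
- $D_n$ and the variables $\operatorname{tr}(AB)^k-\operatorname{tr}(\kappa AF)^k$ converge jointly in law, to $D$ and $\varepsilon_k$.

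By Lemma A.4, $E\varepsilon_k^2\le Ck^2$, so $\sum\varepsilon_kz^k/k$ converges almost surely in the disc. Comparing Taylor coefficients gives

$$D(z)=\bar D(z)\exp\Big(-\sum_k\varepsilon_kz^k/k\Big),\qquad|z|<1.$$

By Hurwitz's theorem, the zeros of $D_n$ converge locally in the disc, in probability and with multiplicity, to those of $\bar D$. The zeros of $\bar D$ in $(0,1)$ are the numbers $\tau/\theta_j^\infty$ with $\theta_j^\infty>\tau$.

d. *From zeros to inertia.* Put $\mathcal M(z)=B^{-1}-zA$. Suppose that $\mathcal M(z)x=0$ with $|x|=1$ and $|z|\le\rho<1$. Since $|B^{-1}x|^2=|z|^2|Ax|^2$, (A.2) gives, uniformly,

$$1-\kappa'x^*B^{-1}x=|z|^2(1+\alpha'x^*Ax)+o(1).$$

Also $x^*B^{-1}x=z\,x^*Ax$. If $z$ were not real, both quadratic forms would vanish, which is impossible for large $n$. For $z>0$ we obtain

$$z(\kappa'+\alpha'z)\,x^*Ax=1-z^2+o(1).$$

Here $\kappa'+\alpha'z>0$, because $\kappa'\ge0$ and $\alpha'+\kappa'>0$. Hence $A$ is positive definite on the kernel of $\mathcal M(z)$.

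As $z$ increases in $(0,\rho]$, the eigenvalues of $\mathcal M(z)$ therefore cross 0 only downward, with nonzero derivative. Let $n_+$ count positive eigenvalues. Since $n_+(B^{-1})=H$, the number of zeros of $D_n$ in $(0,z]$ is $H-n_+\{\mathcal M(z)\}$. By step c, for all but countably many $z\in(0,1)$, with probability tending to 1,

$$H-n_+\{\mathcal M(z)\}=\#\{j\ge0:\theta_j^\infty>\tau/z\}. \tag{A.13}$$

e. *From inertia to eigenvalues.* For small real $\epsilon$, put $\zeta=z/\alpha+\epsilon$ and $t=z/(\gamma\alpha)$. Then $B^{-1}-zA_0+\epsilon I=N-tP$, where

$$N=B^{-1}+\zeta I,\qquad N^{-1}=\frac{B-\zeta I}{(1/\kappa+\zeta)(\kappa-\zeta)}. \tag{A.14}$$

The denominator is positive, and $n_+(N)=H$. By the inertia formula for Schur complements, $H-n_+(N-tP)$ is the number of eigenvalues of $PN^{-1}P$ on the range of $P$ that are at least $1/t$.

By (2), the eigenvalues of $PBP$ on that range are the $\kappa\widehat\lambda_j$. The count is therefore the number of $j\ge0$ with

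$$\widehat\lambda_j\ge\frac1\kappa\Big\{\zeta+\frac{(1/\kappa+\zeta)(\kappa-\zeta)}t\Big\}=g(\tau/z)+O(\epsilon).$$

Since $\|A-A_0\|\to0$ and $n_+$ is monotone, the right side of (A.13) lies between

$$\#\{j:\widehat\lambda_j\ge g(\tau/z)+o(1)\}\quad\text{and}\quad\#\{j:\widehat\lambda_j\ge g(\tau/z)-o(1)\}.$$

Letting $z$ vary and using (A.12) gives $\widehat\lambda_k\to g(\theta_k^\infty)$ along the subsequence. This proves the theorem. ∎

### A.4 Proof of Theorem 2

Let $U$ have rows $u_i^T$. Let $\phi(U)$ be the vector with entries $\phi_i=\phi(u_i)$, and let $\Pi$ project onto the constants and the columns of $U$. We first show that the empirical law of the $u_i$ converges to the law of $u$, together with its second moments, and that

$$n^{-1}\phi(U)^T\widetilde P\phi(U)\to0 \tag{A.15}$$

for every Lipschitz $\phi$ with $E\phi(u)=0$ and $E\{u\phi(u)\}=0$. All limits are in probability.

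a. *Setting (D1).* The first claim is the law of large numbers. By linearity, $E\{\phi(u)l(\mathbf x)\}=0$ for all affine $l$.

Regress the $\phi_j$ on the $\mathbf x_j$ by least squares, with an intercept and omitting observation $i$. The prediction at $\mathbf x_i$ is

$$\widehat\phi_i=\sum_{j\ne i}P_{ij}\phi_j/(1-P_{ii}).$$

Fits that are not unique occur with vanishing probability, and we set them to 0. By (A), $\sum\widehat\phi_i^2=O_P(n)$, and it suffices to show that $n^{-1}\sum\phi_i\widehat\phi_i\to0$.

Let $[\cdot]_M$ denote truncation to $[-M,M]$. Only a fraction $O_P(M^{-2})$ of the predictions are truncated. By the Cauchy–Schwarz inequality and the integrability of $\phi(u)^2$, the effect of truncation is negligible as $n\to\infty$ and then $M\to\infty$. By exchangeability,

$$E\Big(n^{-1}\sum_i\phi_i[\widehat\phi_i]_M\Big)^2=E\big(\phi_1\phi_2[\widehat\phi_1]_M[\widehat\phi_2]_M\big)+o(1). \tag{A.16}$$

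Let $\widehat l$ be the fit that omits both observations 1 and 2. Its two prediction errors are obtained by applying $(I-P_{\{1,2\}})^{-1}$ to the two full-sample residuals, where $P_{\{1,2\}}$ is the leading $2\times2$ block. Those residuals are $O_P(1)$, and $EP_{12}^2\le1/(n-1)$. Hence $\widehat l(\mathbf x_i)-\widehat\phi_i\to0$ for $i=1,2$. The right side of (A.16) is therefore

$$E\big\{E\big(\phi_1[\widehat l(\mathbf x_1)]_M\mid\widehat l\,\big)^2\big\}+o(1).$$

After the two observations are omitted, the second moment matrix is still at least $1-\|P_{\{1,2\}}\|$ times the full one. So (D1) gives $E\{\widehat l(\mathbf x_1)^2\mid\widehat l\,\}\le C$ with probability tending to 1. On this event the inner expectation would be 0 without truncation. It is thus bounded in modulus by

$$C\sup\big\{E(\phi_1^21_{\mathcal A})^{1/2}:\Pr(\mathcal A)\le C/M^2\big\},$$

which tends to 0 as $M\to\infty$. Off this event it is at most $ME|\phi_1|$. This proves (A.15).

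b. *Setting (D2).* Let $P^c=P-\mathbf 1\mathbf 1^T/n$, and let $Z$ be an $n\times K$ standard normal matrix. We may take $U=\sqrt n\,P^cZ(Z^TP^cZ)^{-1/2}$. Let $U'$ have rows $(P^cZ)_i/\sqrt{P^c_{ii}}$. Then $\|U-U'\|_2=o_P(\sqrt n)$, so we may work with $U'$.

Its rows are standard normal, with correlations $\rho_{ij}=O(|P_{ij}|+1/n)$. For Lipschitz $\phi$, the quantities $n^{-1}\sum\phi(u_i')$, $n^{-1/2}|\phi(U')|$, and $n^{-1/2}|P\phi(U')|$ are $O(n^{-1/2})$-Lipschitz in $Z$. They therefore concentrate, which gives the first claim.

For $\phi$ as in (A.15), the Hermite expansion begins at degree 2 or higher. Hence $|E\phi(u_i')\phi(u_j')|\le\rho_{ij}^2E\phi(u)^2$, and

$$n^{-1}E|P\phi(U')|^2=\gamma E\phi(u)^2+O\Big(n^{-1}\sum_{i\ne j}|P_{ij}|^3\Big)+o(1).$$

This proves (A.15).

c. *Eigenvalues.* The matrix $\widetilde P-\Pi$ annihilates affine functions of $U$. Subtracting affine projections and polarizing (A.15) shows that

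$$n^{-1}\phi(U)^T(\widetilde P-\Pi)\phi'(U)\to0$$

for all bounded Lipschitz $\phi$ and $\phi'$.

For fixed $\ell$, $|f_{i\ell}-f_{j\ell}|$ is at most a constant times the total variation distance between $G(\cdot\mid u_i)$ and $G(\cdot\mid u_j)$. The kernel is uniformly continuous on balls. So for each $\epsilon>0$ there is a finite nonrandom family of bounded Lipschitz functions such that, with probability tending to 1, $(f_{i\ell})_i$ is within $\epsilon\sqrt n$ of $\phi(U)$ for some member $\phi$. Since $F_{ij}=n^{-1}\sum_\ell f_{i\ell}f_{j\ell}$ has uniformly small tails,

$$\|F^{1/2}(\widetilde P-\Pi)F^{1/2}\|\to0. \tag{A.17}$$

For bounded continuous $\phi$, the measures $m_\phi=n^{-1}\sum_i\phi(u_i)G(\cdot\mid u_i)$ converge in total variation to their population versions, again by uniform continuity on balls. The function $(a,b)\mapsto a^2/b$ is Lipschitz on $\{|a|\le Cb\}$. Therefore

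$$n^{-1}\phi(U)^TF\phi(U)=\int(dm_\phi/dm_1)^2\,dm_1\to E\{E(\phi(u)\mid y)^2\}.$$

Truncating the coordinates of $u$ gives $n^{-1}U^TFU\to\Psi$. By (A.17), $\theta_k\to\lambda_k$ for every fixed $k\ge1$. Pass to subsequences on which these limits and (A)–(C) hold almost surely, and condition on the design and on $U$. Theorem 1 gives $\widehat\lambda_k\to g(\lambda_k)$.

d. *Eigenvectors.* Let $\Psi v=\lambda v$, and let $x$ be $Uv$, centered and normalized. Since the empirical second moments converge, $x$ can be approximated arbitrarily well by vectors with entries $O(n^{-1/2})$. Lemma A.4 and step c give $x^TB(A_0B)^jx\to\kappa\lambda(\lambda/\tau)^j$. So for small $z$,

$$x^T(B^{-1}-zA_0)^{-1}x\to\frac{\kappa\lambda}{1-z\lambda/\tau}.$$

Use (A.14) with $\epsilon=0$. On the range of $P$,

$$P(N-tP)^{-1}P=-t^{-1}I+t^{-2}(t^{-1}I-PN^{-1}P)^{-1}.$$

Let $\widehat v_j$ be the unit eigenvectors of (2), and substitute $\theta=\tau/z$. The last two displays give, for large $\theta$,

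$$\sum_j\frac{(x^T\widehat v_j)^2}{g(\theta)-\widehat\lambda_j}\to\frac{\theta\{(1-\gamma)\theta+\gamma\lambda\}}{(1-\gamma)\{(1-\gamma)\theta+\gamma\}(\theta-\tau^2)(\theta-\lambda)}. \tag{A.18}$$

Thus the probability measures $\sum_j(x^T\widehat v_j)^2\delta_{\widehat\lambda_j}$ converge weakly, and (A.18) is the Stieltjes transform of the limit.

The rational function in (3) maps $\{|\theta|>\tau\}$ conformally onto the complement of a real interval with right endpoint $g(\tau)$. By analytic continuation, the limit measure has no mass above $g(\tau)$, except for an atom at $g(\lambda)$ when $\lambda>\tau$. Since $g'(\lambda)=(1-\gamma)(1-\tau^2/\lambda^2)$, that atom has mass

$$w(\lambda)=\frac{\lambda^2-\tau^2}{(\lambda-\tau^2)\{\gamma+(1-\gamma)\lambda\}}.$$

There is no atom at $g(\tau)$, because $g(\theta)-g(\tau)=O\{(\theta-\tau)^2\}$, whereas (A.18) has at most a simple pole at $\tau$.

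Let $x_1,\dots,x_K$ correspond to an orthonormal eigenbasis of $\Psi$. These vectors are asymptotically orthonormal, so $R_k^2=\sum_j(x_j^T\widehat v_k)^2+o_P(1)$. If $\lambda_k\le\tau$, then $\widehat\lambda_k\to g(\tau)$, and hence $R_k^2\to0$.

Suppose that $\lambda_k=\lambda>\tau$ has multiplicity $q$. Exactly $q$ of $\widehat\lambda_1,\widehat\lambda_2,\dots$ tend to $g(\lambda)$. Let $V$ be the $q\times q$ matrix of inner products between their eigenvectors and the $x_j$ that belong to $\lambda$. Applying (A.18) to every $v$ in that eigenspace gives $V^TV\to w(\lambda)I$, and therefore $VV^T\to w(\lambda)I$. The remaining $x_j$ put no limiting mass at $g(\lambda)$. Hence $R_k^2\to w(\lambda_k)$. ∎
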